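# Learning Robustly Is As Easy As Learning (at Half the Distance)

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary VC classes can be learned robustly with no extra data. Yet many tasks are learnable only thanks to a promise on the data, such as a margin, and these results do not cover them.

We determine when learnability implies robust learnability. In any metric space, if a *partial* concept class of VC dimension $k$ fits the data robustly at distance $\epsilon$, then $m$ samples give a classifier with robust risk $O(k/m)$ at distance $\epsilon/2$. This is the optimal rate of standard learning. The learner builds a robust *detector* and applies minimum distance decoding.

The factor $2$ is exact. Beyond half the distance, the sample complexity in $\ell_\infty^n$ can grow by a factor $\Omega(n)$, and in infinite dimension a class of VC dimension one can be unlearnable. With infinitely many labels, no factor suffices. We also show that a finite robust shattering dimension does not imply robust learnability, answering a question of Montasser, Hanneke and Srebro.

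## 1 Introduction

Does robustness to adversarial examples require more data? For some families of distributions it does (Schmidt et al., 2018). In the distribution-free setting, Montasser et al. (2019) proved that binary VC classes are robustly learnable, and Montasser (2026) and Hanneke & Shaeiri (2026) recently showed that the standard number of samples suffices.

Yet these results need every hypothesis to label every input. Tasks that are easy because of a margin, or because the data lies near some surface, are instead modeled by *partial* concept classes (Alon et al., 2021). The VC dimension still characterizes standard learning of such classes. But empirical risk minimization can fail for them, and the robust learners above are built from it.

For example, take a partial class of small VC dimension. Suppose that one of its hypotheses is correct under all $\ell_\infty$-perturbations of size $8/255$, and consider two goals:

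- goal A is robustness at distance $\mathbf{4}/255$, using about as much data as standard learning;
- goal B is robustness at distance $\mathbf{5}/255$, using any amount of data that does not grow with the number of pixels.

*We show that goal A can always be met, and that goal B can be impossible.*

Our starting point is the reduction of Tramèr (2022), which views a robust detector at distance $\epsilon$ as an error-detecting code and decodes it into a robust classifier at distance $\epsilon/2$. Tramèr used this to question the claims of detection defenses. We use it to build a learner. We prove that a good code can always be learned at the standard rate (Theorem 3), and that no learner can avoid the factor $2$ lost in decoding (Theorem 7).

The lower bound also resolves a question about ordinary, total classes. Montasser et al. (2019) asked whether a finite *robust shattering dimension* suffices for robust learning. We show that it does not, even for Euclidean balls in $\mathbb R^4$, and that the robust analog of the DS dimension fails as well (Theorem 8). Finally, we give a learnable multiclass problem that is not robustly learnable with any loss in distance (Theorem 9).

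Competing with a hypothesis that is robust at a larger distance is known as *tolerant* learning (Ashtiani et al., 2023). The bounds in that work depend on the doubling dimension of the space, whereas ours do not. The factor $2$ appears in the boosting results of Blum et al. (2022), and in the work closest to ours, the transductive learner of Montasser et al. (2022a). Palumbo et al. (2024) combine that learner with Tramèr's reduction. Both transductive learners need a large batch of test points. Ours outputs one classifier, which is then attacked on each input separately.

## 2 The Sample Complexity of Robust Detectors and Classifiers

In this section we prove our upper bound, after fixing the notions of risk and dimension.

### 2.1 Preliminaries

Let $(\mathcal X,d)$ be a metric space, $\mathcal Y$ a label set, and $\mathcal D$ a distribution over examples $(x,y)$. We take $\mathcal D$ to be countably supported, to avoid questions of measurability. The proofs apply to any $\mathcal D$ for which the events involved are measurable.

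A *class* $\mathcal H$ is a set of functions $h:\mathcal X\to\mathcal Y\cup\{\bot\}$. It is *total* if $\bot$ never occurs.

**Definition 1 (Robust risks).** The robust risk at distance $\epsilon$, without and with detection, is

$$R^\epsilon_{\rm adv}(f)=\Pr_{(x,y)\sim\mathcal D}\big[\exists \hat x:\ d(x,\hat x)\le\epsilon,\ f(\hat x)\ne y\big],$$

$$R^\epsilon_{\text{adv-det}}(f)=\Pr_{(x,y)\sim\mathcal D}\big[f(x)\neq y\ \text{ or }\ \exists \hat x:\ d(x,\hat x)\le\epsilon,\ f(\hat x)\notin\{y,\bot\}\big].$$

We call $\mathcal D$ *$\epsilon$-realizable* if $R^\epsilon_{\rm adv}(h)=0$ for some $h\in\mathcal H$. Likewise, a finite sample is $\epsilon$-realizable if some $h\in\mathcal H$ equals $y$ on the closed $\epsilon$-ball around $x$, for each of its examples $(x,y)$.

**Definition 2 (Dimension).** Examples $(x_1,y_1),\dots,(x_k,y_k)$ are *shattered* if every subset of $[k]$ equals $\{i:h(x_i)\ne y_i\}$ for some $h\in\mathcal H$ with $h(x_1),\dots,h(x_k)\neq\bot$. The largest such $k$ is $\dim(\mathcal H)$.

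For two labels this is the VC dimension of Alon et al. (2021), and in general it is the graph dimension. For finite $\mathcal Y$, it is finite exactly when $\mathcal H$ is learnable without an adversary (Ben-David et al., 1995; Alon et al., 2021).

Two examples $(x,y)$ and $(x',y')$ *conflict* if $y\ne y'$ and $d(x,x')\le\epsilon$. A *code* is a set of examples with no conflicting pair.

### 2.2 Learnability Implies Robust Learnability at Half the Distance

**Theorem 3 (Learnability implies $\epsilon$-robust detection and $\epsilon/2$-robust classification).** *Let $d$ be any metric, let $\epsilon\geq0$, and let $\dim(\mathcal H)\le k$ with $k\geq1$. From $m\ge2$ samples of any $\epsilon$-realizable distribution, we can learn a detector $f_{\rm det}$ and a classifier $f_{\rm clf}$ such that, with probability at least $1-\delta$,*

$$R^{\epsilon/2}_{\rm adv}(f_{\rm clf})\ \le\ R^{\epsilon}_{\text{adv-det}}(f_{\rm det})\ =\ O\!\left(\frac{k+\log(1/\delta)}{m}\right).$$

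*The hidden constant is universal. On samples $Z_1,\dots,Z_m$, with $s=\lfloor m/2\rfloor$, the learner works as follows:*

- *Form the $s$ codes $C(Z_1,\dots,Z_{t-1})$, for $s<t\le 2s$, given by Lemma 4 below. Let $C^*$ be the set of examples that lie in more than half of them.*
- *Set $f_{\rm det}(x)=y$ if $(x,y)\in C^*$, and $f_{\rm det}(x)=\bot$ if there is no such $y$.*
- *To compute $f_{\rm clf}(\hat x)$, pick any $(x',y')\in C^*$ with $d(\hat x,x')\le\epsilon/2$ and output $y'$. If there is none, output any label.*

For two labels the rate is optimal, since standard learning is the special case in which all distances exceed $\epsilon$. The last step is Tramèr's decoder. The main work lies in the first step.

**Lemma 4 (Leave-one-out codes).** *There is a map $C$ from finite multisets of examples to codes such that every $\epsilon$-realizable tuple $v=(v_1,\dots,v_N)$ satisfies*

$$|\{i:v_i\notin C(v_{-i})\}|\le K:=7680k,$$

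*where $v_{-i}$ is the multiset of the other $N-1$ examples.*

*Proof of Theorem 3.* Any two members of $C^*$ lie in a common code, so $C^*$ is a code. Hence $f_{\rm det}$ is well defined, and it is robust with detection on $(x,y)$ exactly when $(x,y)\in C^*$.

Let $(x,y)\in C^*$ and $d(x,\hat x)\le\epsilon/2$. The decoder has a candidate, namely $(x,y)$. Every candidate $(x',y')$ has $d(x,x')\le\epsilon$, and thus $y'=y$. This proves the first inequality.

It remains to bound the mass outside $C^*$, for which we follow the prefix argument of Aden-Ali et al. (2023). For $s<t\le2s$, let $X_t$ indicate that $Z_t\notin C(Z_1,\dots,Z_{t-1})$, and let $p_t=\mathbb E[X_t\mid Z_1,\dots,Z_{t-1}]$.

Condition on the multiset $\{Z_1,\dots,Z_t\}$ and on all later samples. This fixes $X_{t+1},\dots,X_{2s}$, and by Lemma 4 it leaves $X_t=1$ with probability at most $K/t$. Applying this for $t=s+1,s+2,\dots$ in turn gives

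$$\mathbb E\,2^{\sum X_t}\le\prod_t(1+K/t)\le e^K.$$

In the forward direction, $\mathbb E[2^{-X_t}\mid Z_1,\dots,Z_{t-1}]=1-p_t/2\le e^{-p_t/2}$, so

$$\mathbb E\big[2^{-\sum X_t}e^{\sum p_t/2}\big]\le1.$$

By Cauchy–Schwarz, $\mathbb E\,e^{\sum p_t/4}\le e^{K/2}$. Thus $\sum p_t\le 2K+4\ln(1/\delta)$ with probability at least $1-\delta$. An example outside $C^*$ is missed by at least half of the codes, so the mass outside $C^*$ is at most $\frac2s\sum p_t$. ∎

Theorem 3 also applies to total binary classes $\mathcal F$ of infinite VC dimension. Let $\mathcal F_\gamma$ be the class obtained by making each $f\in\mathcal F$ output $\bot$ at $x$ unless it is constant on the $\gamma$-ball around $x$. This is Tramèr's reverse reduction, and Attias et al. (2022) study its VC dimension. Data that is $(2r+\gamma)$-realizable by $\mathcal F$ is $2r$-realizable by $\mathcal F_\gamma$. It can therefore be learned at distance $r$ at the standard rate for margin $\gamma$, however large $r$ is.

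In a normed space, we may instead keep the label $f(x)$ whenever $x$ lies in *some* $r$-ball on which $f$ is constant. This preserves $2r$-realizability. The dimension $k$ of the resulting class is the relaxed robust shattering dimension of Montasser et al. (2022a), who obtain transductive error $O(k\log m/m)$ under this assumption. For clean training data, Theorem 3 removes both the transduction and the logarithm.

### 2.3 Learning a Code

We first prove an average-case, fractional form of Lemma 4. Let $\mu$ be a distribution whose support $V$ is a finite set of $\epsilon$-realizable $N$-tuples. Call $u,v\in V$ *$i$-rivals* if they agree outside position $i$ and $u_i$ conflicts with $v_i$. Rivals play the role of edges in the global one-inclusion graph of Montasser et al. (2022b).

A code must drop one of any two conflicting examples. Accordingly, an *$i$-penalty* is a function $a:V\to\mathbb R$ with $a(u)+a(v)\ge1$ for all $i$-rivals $u,v$. Let $\ell_i$ be the unique $i$-penalty that minimizes $\mathbb E_\mu a^2$. It takes values in $[0,1]$, because clipping to $[0,1]$ preserves the constraints. Write $\ell=(\ell_1,\dots,\ell_N)$ and

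$$\Phi(\mu)=\sum_{i=1}^N\mathbb E_\mu\,\ell_i^2 .$$

**Lemma 5.** *For every such $\mu$, we have $\Phi(\mu)\le1920k$.*

The idea is to take a random walk between rivals. If an example is replaced *only once*, it moves by at most $\epsilon$. A hypothesis that is robust on the new example therefore gives the new label to the old input. So the walk produces labelings of its starting inputs, and Sauer's lemma limits their number. To avoid losing a logarithm, we count labelings only at positions that start with a large penalty. This requires showing that penalties change slowly along the walk.

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Write $\Phi=\Phi(\mu)$, and let $\mu^c$ be the law of the tuple with position $c$ deleted. If $\Phi\le\Phi(\mu^c)$ for some $c$, we are done. So assume that $\Phi(\mu^c)\le\Phi$ for all $c$.

**Step 1: penalties depend little on each position.** For $i\ne c$, let $\ell^c_i$ be the optimal penalty under $\mu^c$ for the original position $i$, viewed as a function on $V$. Deleting position $c$ maps $i$-rivals to rivals, so $\ell_i^c$ is an $i$-penalty. Since $\ell_i$ is the point of least norm in a convex set that contains $\ell_i^c$,

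$$\mathbb E(\ell_i-\ell^c_i)^2\le\mathbb E(\ell^c_i)^2-\mathbb E\ell_i^2 .$$

Set $\ell^c_c=0$. The vector $\ell^c$ does not depend on position $c$, and summing over $i$ gives

$$\mathbb E\|\ell-\ell^c\|_2^2\ \le\ \mathbb E\ell_c^2+\Phi(\mu^c)-(\Phi-\mathbb E\ell_c^2)\ \le\ 2\,\mathbb E\ell_c^2. \tag{1}$$

**Step 2: a reversible walk.** The Karush–Kuhn–Tucker conditions for $\ell_i$ give multipliers $\lambda_i(u,v)=\lambda_i(v,u)\ge0$, supported on $i$-rivals, with

$$\mu(v)\ell_i(v)=\sum_u\lambda_i(u,v).$$

An *update at $i$* moves from $v$ to $u$ with probability $\lambda_i(u,v)/(2\mu(v))$, and otherwise stays at $v$. It is reversible for $\mu$, and it moves with probability $\ell_i(v)/2\le1/2$.

Let $v\sim\mu$, let $v'$ be its update at $c$, and put $g=\ell-\ell^c$. Then $\ell(v')-\ell(v)=g(v')-g(v)$. By reversibility and (1),

$$\mathbb E\|\ell(v')-\ell(v)\|_2^2\le4\,\mathbb E\big[\mathbf 1_{\{v'\ne v\}}\|g(v)\|_2^2\big]\le2\,\mathbb E\|g\|_2^2\le4\,\mathbb E\ell_c^2 .$$

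Now draw $v^0\sim\mu$ and, independently, uniform i.i.d. positions $I_1,I_2,\dots\in[N]$. Let $v^t$ be the update of $v^{t-1}$ at $I_t$. The transition operator $P$ of this walk is self-adjoint on $L^2(\mu)$, and $1-\theta^t\le t(1-\theta)$ for $\theta\in[-1,1]$. As in the Markov type inequality of Ball (1992), it follows that

$$\mathbb E\|\ell(v^t)-\ell(v^0)\|_2^2=2\langle\ell,(1-P^t)\ell\rangle\le2t\langle\ell,(1-P)\ell\rangle\le\frac{4t\Phi}{N}. \tag{2}$$

**Step 3: the walk has high entropy.** Let $A=\{i:\ell_i(v^0)\ge1/2\}$ and $q=\mathbb E|A|$. The indicator of $\ell_i\ge1/2$ is an $i$-penalty, so $\Phi\le q$.

Run the walk for $T=\lceil N/24\rceil$ steps, and put $b=Tq/N$. Let $B$ be the set of positions in $A$ that occur exactly once among $I_1,\dots,I_T$. Then $\mathbb E|B|\le b$. Define

$$W=(v^0,I_1,\dots,I_T),\qquad F=\{i\in B:\ v^T_i\ne v^0_i\}.$$

Given $W$, the set $F$ records whether the walk moved at each time $t$ with $I_t\in B$. The binary entropy of $p\le1/2$ is at least $2p$. Applying the chain rule, and conditioning each term further on $v^1,\dots,v^{t-1}$, we get

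$$H(F\mid W)\ \ge\ \sum_{t=1}^T\mathbb E\big[\mathbf 1_{\{I_t\in B\}}\,\ell_{I_t}(v^{t-1})\big]. \tag{3}$$

We first bound this sum with $A$ in place of $B$. For $i\in A$ and $\Delta=\ell_i(v^{t-1})-\ell_i(v^0)$, we have $\ell_i(v^{t-1})\ge\frac12-|\Delta|\ge\frac14-\Delta^2$. Since $I_t$ is independent of $(v^0,v^{t-1})$, inequality (2) gives

$$\mathbb E\big[\mathbf 1_{\{I_t\in A\}}\,\ell_{I_t}(v^{t-1})\big]\ge\frac qN\left(\frac14-\frac{4(t-1)}N\right).$$

The probability that $I_t\in A\setminus B$ is at most $\frac qN\cdot\frac{T-1}N$. Subtracting this and summing over $t$ in (3),

$$H(F\mid W)\ \ge\ b\left(\frac14-\frac{3(T-1)}N\right)\ \ge\ \frac b8. \tag{4}$$

**Step 4: the walk produces few labelings.** Fix $W$, write $v^0_i=(x_i,y_i)$, and let $h\in\mathcal H$ realize $v^T$ at distance $\epsilon$.

- If $i\in B\setminus F$, then $v_i^T=v_i^0$, so $h(x_i)=y_i$.
- If $i\in F$, then $v^T_i=(x',y')$ conflicts with $(x_i,y_i)$. Since $d(x',x_i)\le\epsilon$, we get $h(x_i)=y'\notin\{y_i,\bot\}$.

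So the possible values of $F$ form a family of subsets of $B$ with VC dimension at most $k$. By Sauer's lemma, their number is at most

$$\sum_{j\le k}\binom{|B|}j\le32^k(1+1/32)^{|B|}.$$

Hence $H(F\mid W)\le5k+b/16$. With (4), this gives $b\le80k$, and therefore $\Phi\le q\le24b\le1920k$. ∎

*Proof of Lemma 4.* Fix $N$, and a finite set $V$ of $\epsilon$-realizable $N$-tuples that is closed under permuting positions. The families $(a_i)_{i\le N}$ of $[0,1]$-valued penalties on $V$ form a compact convex set. For each distribution $\mu$ on $V$, Lemma 5 gives such a family with $\mathbb E_\mu\sum_ia_i^2\le1920k$, where we use the value $1$ outside the support of $\mu$. By the minimax theorem, a single family has $\sum_ia_i(v)^2\le1920k$ for all $v\in V$.

By convexity, we may average this family over permutations of the positions. Then $a_i(v)=w(v_{-i},v_i)$ for a function $w$ of a multiset and an example. Set $w(S,z)=1$ on all other pairs with $|S|=N-1$. Now

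- $w(S,z)+w(S,z')\ge1$ whenever $z$ and $z'$ conflict;
- $\sum_iw(v_{-i},v_i)^2\le1920k$ for all $v\in V$.

These are closed conditions on a product of copies of $[0,1]$. By Tychonoff's theorem, one $w$ satisfies them for all $\epsilon$-realizable $N$-tuples at once. Let $C(S)=\{z:w(S,z)<1/2\}$. The first condition makes $C(S)$ a code, and the second leaves at most $4\cdot1920k$ positions with $v_i\notin C(v_{-i})$. ∎

## 3 When Is Robust Learning Harder?

We now show that Theorem 3 extends neither to larger distances nor to all learnable multiclass problems. All three results use the following standard argument.

**Lemma 6.** *Let $\Theta$ be a finite set, and let each $\theta\in\Theta$ specify examples $z_1(\theta),\dots,z_N(\theta)$. Suppose that for each $i$, at least $2/3$ of $\Theta$ can be split into pairs $\{\theta,\theta'\}$ such that*

- *$z_j(\theta)=z_j(\theta')$ for all $j\ne i$;*
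- *$z_i(\theta)$ and $z_i(\theta')$ have different labels, and their inputs lie within distance $1/2$ of a common point.*

*Let $\mathcal D_\theta$ put mass $\beta/N$ on each $z_i(\theta)$, and mass $1-\beta$ on a fixed example. If $m\beta\le N/4$, then every learner with $m$ samples has $\mathbb E\,R^{1/2}_{\rm adv}\ge\beta/4$ on some $\mathcal D_\theta$.*

*Proof.* Draw $\theta$ uniformly, independently of the indices of the training examples and of the learner's coins. Index $i$ is absent from the sample with probability at least $3/4$. In that case, paired values of $\theta$ yield the same classifier, which errs at the common point for at least one of them. So the classifier is not robust on $z_i(\theta)$ with probability at least $\frac34\cdot\frac23\cdot\frac12=\frac14$. Summing over $i$ with weights $\beta/N$ gives the claim. ∎

### 3.1 The Factor Two Is Exact

**Theorem 7 (Robustness beyond half the distance needs more data).** *For all $n\ge2$ and $k\ge1$, there is a binary class on $(\mathbb R^n,\ell_\infty)$ with $\dim(\mathcal H)\le k$ and the following property. For every $m\geq1$ and every learner with $m$ samples, some distribution is $\epsilon$-realizable for all $\epsilon<1$, and yet*

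$$\mathbb E\,R^{1/2}_{\rm adv}\ \ge\ \min\left\{\frac14,\ \frac{nk}{16m}\right\}.$$

*In the sequence space $\ell_\infty$, one class of dimension $1$ gives the bound $1/4$ for all $m$.*

Call an integer array $M=(M_{ij})_{i\ne j\in[n]}$ *admissible* if all entries of row $i$ have the same parity $y_i\in\{0,1\}$, for each $i$, and

$$M_{ij}+M_{ji}\in\{0,1\}\qquad\text{for all }i\ne j.$$

Each row will be an input, labeled by its parity. Let $\sigma_iM$ be the array obtained by replacing every $M_{ij}$ in row $i$ with $1-2M_{ji}-M_{ij}$. This toggles each sum $M_{ij}+M_{ji}$ between $0$ and $1$. So $\sigma_i$ is an involution on admissible arrays. It changes each entry of row $i$ by $\pm1$, flips $y_i$, and leaves the other rows alone.

Let $\Theta_n$ be the set of admissible arrays with $0\le M_{ij}<6n$ for all $i<j$. To draw a uniform member of $\Theta_n$, choose the parities uniformly, and then choose each entry above the diagonal uniformly among its $3n$ allowed values. The entries below the diagonal are then determined. Each entry above the diagonal lies in $\{0,6n-1\}$ with probability $1/(3n)$. Hence $\sigma_i$ pairs up at least $2/3$ of $\Theta_n$.

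*Proof of Theorem 7.* First let $k=1$. For admissible $M$, put

$$x_i(M)=\big(2i,(M_{ij})_{j\ne i}\big)\in\mathbb R^n.$$

Let $h_M$ equal $y_i$ on the open unit ball around $x_i(M)$, equal $0$ on the open unit ball around the origin, and equal $\bot$ elsewhere. Call the set of inputs with first coordinate in $(2i-1,2i+1)$ *block $i$*. The blocks are disjoint, so $h_M$ is well defined.

Suppose that two inputs $x,x'$ are shattered. Block $0$ only receives the label $0$, and each $h_M$ uses one label per block. So $x$ and $x'$ lie in distinct blocks $i,j\ge1$.

An open interval of length $2$ contains at most one integer of each parity. Therefore $h_M(x)=y$ forces $M_{ij}$ to take a specific value $p_y$, with $p_0\ne p_1$. Likewise, $h_M(x')=y'$ forces $M_{ji}=q_{y'}$, with $q_0\ne q_1$. All four sums $p_y+q_{y'}$ must lie in $\{0,1\}$. But the largest exceeds the smallest by at least $2$, a contradiction. So the dimension is at most $1$.

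For general $k$, use $k$ independently chosen arrays on $k$ disjoint groups of $n$ blocks. A shattered set has at most one input in each group, so the dimension is at most $k$.

The inputs $x_i(M)$ and $x_i(\sigma_iM)$ are at distance $1$, and thus within $1/2$ of their midpoint. We apply Lemma 6 with $\Theta=\Theta_n^k$, $N=nk$ and $\beta=\min\{1,nk/(4m)\}$, taking the origin with label $0$ as the fixed example. Each $\mathcal D_\theta$ is $\epsilon$-realizable for all $\epsilon<1$.

For the sequence space, pad the inputs with zeros, place the constructions for $k=1$ and $n=2,3,\dots$ on disjoint groups of blocks, and take the union of the classes. No hypothesis labels inputs in two groups, so the dimension remains $1$. ∎

By Theorem 3, these same problems admit *detectors* at every distance below $1$, with risk $O(k/m)$. So the loss in Tramèr's reduction is unavoidable even for a learner that ignores the detector and starts again from the data.

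### 3.2 Shattering Does Not Characterize Robust Learning

We now turn to total binary classes, with the same distance $r$ for the learner and for the target.

A *robust pseudo-cube* of size $N$ is a finite nonempty family $V$ of $r$-realizable multisets of $N$ examples, with the following property. In each member of $V$, any one example can be replaced, without leaving $V$, by an example of the opposite label whose $r$-ball meets its own.

The largest such $N$ is the analog, for the global one-inclusion graph (Montasser et al., 2022b), of the DS dimension that characterizes multiclass learning (Daniely & Shalev-Shwartz, 2014; Brukhim et al., 2022). Requiring $V$ to be a product of $N$ pairs gives the robust shattering dimension of Montasser et al. (2019), which is therefore no larger.

**Theorem 8 (Dimension one does not imply robust learnability).** *For $r=1/2$, there is a total binary class on $(\mathbb R^4,\ell_2)$ with no robust pseudo-cube of size $2$ or more. Yet for every $m$, every learner with $m$ samples has $\mathbb E\,R^r_{\rm adv}\ge1/4$ on some $r$-realizable distribution.*

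*Proof.* We place the rows on two orthogonal circles, as in Lenz's classical unit-distance configuration. Choose centers $c_{n,i}\in\mathbb R^4$, for $n\ge2$ and $i\in[n]$, at mutual distance at least $10$. Assign distinct angles in $[0,2\pi)$ to all finite integer vectors. For an admissible array $M$ of size $n$ whose row $i$ has angle $\phi$, put

$$x_i(M)=c_{n,i}+\tfrac1{\sqrt2}\begin{cases}(\cos\phi,\sin\phi,0,0)&\text{if }y_i=0,\\(0,0,\cos\phi,\sin\phi)&\text{if }y_i=1.\end{cases}$$

Let $h_M$ equal $y_i$ on the closed $r$-ball around $x_i(M)$. Elsewhere, let it indicate whether the first coordinate is rational.

The points $x_i(M)$ and $x_i(\sigma_iM)$ are at distance $1$. Lemma 6, with $\Theta=\Theta_n$, $\beta=1$ and $N=n\ge4m$, gives the lower bound.

Both labels are dense outside the $n$ chosen balls, so these are the only $r$-balls on which $h_M$ is constant. A realizable multiset thus consists of examples $(x_i(M),y_i)$ from a single array. In particular, it has at most one distinct example per center.

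Suppose that $V$ is a robust pseudo-cube of size at least $2$. A replacement keeps the center of an example. So no member of $V$ repeats an example, since replacing one copy would leave two distinct examples at that center. Hence some member uses two centers $c_{n,i}$ and $c_{n,j}$. The examples at these centers determine $M_{ij}$ and $M_{ji}$. Among the members that use both centers, choose one that maximizes $M_{ij}-M_{ji}$.

- If $M_{ij}+M_{ji}=0$, replace the example at $c_{n,i}$. This keeps $M_{ji}$ and changes the parity of $M_{ij}$, so $M_{ij}$ increases by $1$.
- If $M_{ij}+M_{ji}=1$, replace the example at $c_{n,j}$. In the same way, $M_{ji}$ decreases by $1$.

Both cases contradict maximality. ∎

Montasser et al. (2022b) characterize robust learning through orientations of the global one-inclusion graph. Theorem 8 shows that this condition cannot be simplified to either shattering condition above. Hanneke et al. (2026) found a related failure of the DS dimension in a different model, learning with several correct answers.

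### 3.3 With Infinitely Many Labels, No Factor Suffices

With infinitely many labels, a total class can be learnable although its graph dimension is infinite. In particular, it is learnable if its *DS dimension is at most one* (Brukhim et al., 2022). This means that for all inputs $x,x'$, the bipartite graph with edge set $\{(h(x),h(x')):h\in\mathcal H\}$ has no cycle.

**Theorem 9 (Multiclass learnability does not imply tolerant learnability).** *There is a total class of DS dimension one, with a countable metric space and a countable label set, that has the following property. For all $\epsilon$ and $m$, every learner with $m$ samples has $\mathbb E\,R^{1/2}_{\rm adv}\ge1/4$ on some $\epsilon$-realizable distribution.*

Following Brukhim et al. (2022), we use cosets of a finite group as labels. As in Daniely & Shalev-Shwartz (2014), each hypothesis also has a private label.

For a group $\Gamma$ generated by $s_1,\dots,s_N$ and a set $\alpha\subseteq[N]$, let $\Gamma[\alpha]=\langle s_i:i\in\alpha\rangle$. A *coset cycle* of length $t\ge2$ is a sequence $(g_a,\alpha_a)_{a\in\mathbb Z_t}$ with

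$$g_{a+1}\in g_a\Gamma[\alpha_a]\qquad\text{and}\qquad g_a\Gamma[\alpha_a\cap\alpha_{a-1}]\cap g_{a+1}\Gamma[\alpha_a\cap\alpha_{a+1}]=\emptyset.$$

We use the following theorem of Otto (2012): *for all $N$ and $L$, there is a finite group generated by $N$ distinct nontrivial involutions that has no coset cycle of length at most $L$.*

*Proof of Theorem 9.* For each $N\ge2$, take such a group $\Gamma$ with $L=8N+3$, and put $\Gamma_i=\Gamma[[N]\setminus\{i\}]$. We need two facts.

First, $s_i\notin\Gamma_i$. Otherwise $(1,\{i\}),(s_i,[N]\setminus\{i\})$ would be a coset cycle of length $2$.

Second, for $i\ne j$, the bipartite graph $G_{ij}$ with edges $(g\Gamma_i,g\Gamma_j)$, for $g\in\Gamma$, has no cycle of length at most $L$. Indeed, given a cycle of cosets $(Q_a)$, pick $g_a\in Q_{a-1}\cap Q_a$, and let $\alpha_a$ be $[N]\setminus\{i\}$ or $[N]\setminus\{j\}$ according to the side of $Q_a$. The two sets in the second condition above lie in $Q_{a-1}$ and $Q_{a+1}$, which are disjoint. So we obtain a coset cycle of the same length.

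*The space.* Block $(N,i)$ is the connected graph on $\Gamma/\Gamma_i$ with unit-length edges $\{g\Gamma_i,gs_i\Gamma_i\}$. We add the midpoint of each edge and use the path metric. The *weight* of the block is $N$ plus its diameter. The distance between points in different blocks is the sum of the two weights.

*The class.* For $g\in\Gamma$ and each $i$, the hypothesis $h_{N,g}$ outputs the label $(N,i,g\Gamma_i)$ on the points of block $(N,i)$ within distance $N$ of $g\Gamma_i$. Everywhere else, it outputs a label that no other hypothesis uses.

*The dimension.* Suppose that the label graph of $x,x'$ has a cycle. Private labels have degree at most one, so the cycle avoids them. Thus $x$ and $x'$ lie in blocks $(N,i)$ and $(N,j)$ for the same $N$. If $i=j$, the remaining edges form a matching. So $i\ne j$, and we have a cycle in $G_{ij}$.

All $\Gamma_i$-cosets on this cycle are within distance $N$ of $x$, and hence within distance $2N$ of any one of them, say $Q$. Neighbors $g\Gamma_i$ and $gs_i\Gamma_i$ in the block have the common neighbor $g\Gamma_j$ in $G_{ij}$. So the whole cycle lies within $4N+1$ steps of $Q$ in $G_{ij}$. One of its edges is outside a breadth-first tree rooted at $Q$, and this edge closes a cycle of length at most $8N+3$. This contradicts the second fact.

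*The lower bound.* Let $z_i(g)$ be the input $g\Gamma_i$ with label $(N,i,g\Gamma_i)$. The hypothesis $h_{N,g}$ realizes these examples at distance $N$. By the first fact, the pairs $\{g,gs_i\}$ meet the conditions of Lemma 6. Take $\Theta=\Gamma$, $\beta=1$ and $N\ge\max\{4m,\epsilon\}$. ∎

By Tramèr's reduction, no learner can produce a robust detector at distance $1$ for this class either.

## 4 Extensions and Open Problems

The realizability assumption in Theorem 3 can be removed with the compression argument of Montasser et al. (2019). Take a largest $\epsilon$-realizable part $S'$ of the sample. For every distribution on $S'$, Theorem 3 gives a code of mass at least $2/3$ that is determined by $O(k)$ examples of $S'$. By the minimax theorem and Hoeffding's inequality, the strict majority of some $O(\log m)$ such codes contains all of $S'$. This majority is a code determined by $O(k\log m)$ samples. The sample compression bound (Graepel et al., 2005) then gives, with probability at least $1-\delta$,

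$$R^{\epsilon/2}_{\rm adv}(f_{\rm clf})\le\inf_{h\in\mathcal H}R^\epsilon_{\rm adv}(h)+O\!\left(\sqrt{\frac{k\log^2m+\log(1/\delta)}m}\right).$$

We do not know whether the factor $\log^2m$ can be removed.

It is also open whether the factor $n$ in Theorem 7 is the worst possible when the ratio of the two distances is a constant strictly between $1/2$ and $1$.

Finally, our results concern data rather than computation. Lemma 4 obtains its codes by compactness, and decoding requires a search over a ball. It would be interesting to build the codes from black-box calls to a standard learner.

## 5 Conclusion

For binary tasks, standard learnability implies robust detection at the full distance and robust classification at half the distance, both at the standard rate. No larger fraction can be guaranteed, and with infinitely many labels no fraction can be guaranteed at all. The factor $2$ between detecting and correcting errors is thus exactly the tolerance needed for robust learning to cost no more data than standard learning.
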